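\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6.2in,9in}]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\Fisher}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}[1]{\left\|#1\right\|_{TV}}

\title{A short proof of dimension-free mixing for Gibbs samplers\\ on Bayesian hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs samplers are a standard tool for fitting Bayesian hierarchical models. Ascolani and Zanella proved that, for two-level models with exponential family priors and randomly generated data, their warm-start mixing times stay bounded as the number of groups grows. That proof combines a conditional central limit theorem in total variation with a perturbation theory for Gibbs kernels. We give a short proof that needs neither. On a set carrying most of the posterior mass, any two full conditionals of the local parameters overlap, and this alone forces mixing. Two of the six original assumptions turn out to be unnecessary, so lattice-valued sufficient statistics are allowed. The method also applies to smooth priors outside the exponential family.
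\end{abstract}

\section{Introduction}

A Gibbs sampler explores a posterior distribution by redrawing blocks of parameters from their conditional laws. Its cost is governed by its mixing time, the number of iterations needed to come close to the posterior. For a large class of hierarchical models, Ascolani and Zanella \cite[Theorem 4.2]{AZ} showed that this number does not grow with the size of the model. In this paper we prove their theorem by a more elementary argument and under fewer assumptions.

\subsection{Hierarchical models}

The models in question have two levels:
\begin{equation}\label{eq:model}
Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad
\theta_j\mid\psi\overset{\text{iid}}{\sim}p(\cdot\mid\psi),\qquad
\psi\sim p_0,\qquad j=1,\dots,J.
\end{equation}
Group $j$ has data $Y_j$ and a local parameter $\theta_j\in\R^\ell$, and all groups share the global parameter $\psi\in\R^D$. We write $\bm\theta=(\theta_1,\dots,\theta_J)$ and let $\pi_J$ be the posterior law of $(\bm\theta,\psi)$ given $Y_{1:J}=(Y_1,\dots,Y_J)$. The sampler alternately draws $\bm\theta$ from $\pi_J(\cdot\mid\psi)$ and $\psi$ from $\pi_J(\cdot\mid\bm\theta)$.

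Suppose that the data come from the model with $\psi=\psi^*$. The theorem of \cite{AZ} says that, with probability tending to one as $J\to\infty$, the mixing time from a warm start is at most a non-random constant.

\subsection{Related literature}

Belloni and Chernozhukov \cite{BC} used posterior asymptotics to bound the running time of Metropolis algorithms. For data augmentation, Kamatani \cite{Kam} proved a consistency property of ergodic averages by showing that the rescaled chain approaches a Gaussian autoregression. The proof in \cite{AZ} also passes through a limiting chain, in four stages:
\begin{itemize}
\item a reduction to sufficient statistics (Lemma 4.1 there);
\item a conditional central limit theorem in total variation for those statistics, proved by Fourier analysis (Lemma 4.4);
\item a theory of how Gibbs kernels and warm starts depend on the target (Section 2);
\item the spectral theory of Gaussian Gibbs samplers.
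\end{itemize}
The extension to Metropolis-within-Gibbs schemes in \cite{ARZ} builds on the same strategy. We know of no other proof of the theorem.

Our tools come from a different line of work. Contraction from pairwise overlap of transition laws goes back to Dobrushin \cite{Dob}, and sets on which such overlap holds are the pseudo-small sets of Roberts and Rosenthal \cite{RR}. Oberd\"orster \cite{Ob1,Ob2} derives mixing bounds from a pseudo-small set of large stationary mass, with an error term given by the probability of leaving the set. Lee and Zhang \cite{LZ} combine one-step overlap with isoperimetry to study data augmentation in regression models.

It is also known that, from a warm start, a set of small stationary mass can be ignored at a price that does not grow with time. This idea underlies the $s$-conductance of Lov\'asz and Simonovits \cite{LS}, approximate spectral gaps \cite{Atc} and weak Poincar\'e inequalities \cite{RW,ALPW}; see also the local contraction bounds in \cite{DA}. Proposition \ref{prop:overlap} below is an elementary instance of it, which we prove directly. Our contribution is the observation that so crude a bound suffices for model \eqref{eq:model}, and the verification of its hypothesis.

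\subsection{Sketch of the argument and structure of the paper}

The Bernstein--von Mises theorem places most of the posterior mass of $\psi$ in a ball of radius $R/\sqrt J$. Moving $\psi$ within this ball changes the conditional law of a single $\theta_j$ by order $R^2/J$ in Kullback--Leibler divergence. The divergence adds up over groups, so the conditional law of $\bm\theta$ changes by order $R^2$. Hence the transition laws from any two points of the ball overlap by an amount that does not depend on $J$. Each iteration then removes a fixed fraction of the distance to stationarity, until that distance is comparable to the mass outside the ball.

None of the four stages listed above is needed. The only substantial result we quote is the textbook Bernstein--von Mises theorem for $\psi$, which does not involve the sampler and is also quoted in \cite{AZ}.

Section \ref{sec:gibbs} gives the mixing bound for a general two-block sampler. Section \ref{sec:main} states the main theorem and two supporting lemmas. Section \ref{sec:examples} treats models not covered by \cite{AZ}, and Section \ref{sec:future} lists some open points. Appendix \ref{app:B4} comments on the assumptions. The whole proof of the main theorem is in Appendices \ref{app:overlap}--\ref{app:main}.

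\section{Gibbs samplers and overlap}\label{sec:gibbs}

This section concerns a single target distribution and involves no asymptotics.

\subsection{Setup and notation}

Let $\pi$ be the law of a pair $(\bm\theta,\psi)$ whose conditional laws $\pi(\dd\bm\theta\mid\psi)$ have densities with respect to a common measure. The two-block Gibbs sampler is the $\pi$-invariant kernel
\begin{equation}\label{eq:kernel}
P\big((\bm\theta,\psi),(\dd\bm\theta',\dd\psi')\big)=\pi(\dd\bm\theta'\mid\psi)\,\pi(\dd\psi'\mid\bm\theta').
\end{equation}
For $M\ge1$, the set $\sN(\pi,M)$ of $M$-warm starts consists of the probability measures $\mu$ with $\mu\le M\pi$. With $\TV{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, the mixing time is
\[
t_{mix}(\epsilon,M)=\sup_{\mu\in\sN(\pi,M)}\inf\left\{t\ge0:\TV{\mu P^t-\pi}<\epsilon\right\}.
\]

We measure the overlap of two probability densities by their affinity $\rho(p,q)=\int\sqrt{pq}$, and write $\KL(p,q)=\int p\log(p/q)$. We use the classical inequalities of Le Cam and Bretagnolle--Huber (see \cite[Section 2.4]{Tsy}):
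\begin{equation}\label{eq:classical}
\TV{p-q}\le1-\tfrac12\rho(p,q)^2,\qquad\rho(p,q)^2\ge e^{-\KL(p,q)}.
\end{equation}
The first holds because $\rho^2\le\int\min(p,q)\int\max(p,q)\le2(1-\TV{p-q})$ by Cauchy--Schwarz. The second is Jensen's inequality applied to $\rho=\int p\exp\{-\frac12\log(p/q)\}$.

\subsection{From overlap to mixing times}

\begin{proposition}\label{prop:overlap}
Let $B$ be a measurable set of values of $\psi$ and let $\kappa\in[0,\infty)$ satisfy
\begin{equation}\label{eq:overlap}
\rho\big(\pi(\cdot\mid\psi),\pi(\cdot\mid\psi')\big)^2\ge e^{-\kappa}\qquad\text{for all }\psi,\psi'\in B.
\end{equation}
Then, for all $\mu\in\sN(\pi,M)$ and $t\ge0$,
\begin{equation}\label{eq:bound}
\TV{\mu P^t-\pi}\le\left(1-\tfrac12e^{-\kappa}\right)^t+M\,\pi(\psi\notin B).
\end{equation}
In particular, if $\epsilon\in(0,1)$ and $\pi(\psi\notin B)\le\epsilon/(2M)$, then $t_{mix}(\epsilon,M)\le\lceil2e^{\kappa}\log(2/\epsilon)\rceil$.
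\end{proposition}

\begin{remark}
The last term of \eqref{eq:bound} depends neither on $t$ nor on $\kappa$. We may therefore choose $B$ first and accept whatever overlap it has. Bounding the probability that the chain leaves $B$ would instead give a term of order $t\,\pi(\psi\notin B)$, which is useful only if $\pi(\psi\notin B)$ is small compared with $e^{-\kappa}$. In our application both quantities decay like $e^{-cR^2}$, with different constants $c$, so that comparison is not available.
\end{remark}

\section{Hierarchical models with exponential family priors}\label{sec:main}

We return to model \eqref{eq:model}. The likelihood $f(y\mid\theta)$ is any density with respect to a $\sigma$-finite measure $\dd y$, and the local prior is
\begin{equation}\label{eq:expfam}
p(\theta\mid\psi)=h(\theta)\exp\{\eta(\psi)\cdot T(\theta)-A(\psi)\},
\end{equation}
where $\eta$ and $T=(T_1,\dots,T_S)$ take values in $\R^S$. Define
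\[
g(y\mid\psi)=\int f(y\mid\theta)p(\theta\mid\psi)\,\dd\theta,\qquad
p(\theta\mid y,\psi)=\frac{f(y\mid\theta)p(\theta\mid\psi)}{g(y\mid\psi)},
\]
so that $\pi_J(\bm\theta\mid\psi)=\prod_{j=1}^Jp(\theta_j\mid Y_j,\psi)$. Let $t^{(J)}_{mix}(\epsilon,M)$ be the mixing time of the kernel \eqref{eq:kernel} with $\pi=\pi_J$.

\subsection{Regularity assumptions and main result}

We keep the labels of \cite{AZ}, and write $Q$ and $\E$ for probability and expectation over the data. The first three assumptions concern the marginal model $g$ and the global prior.
\begin{enumerate}
\item[(B1)] The data $Y_1,Y_2,\dots$ are iid with density $g(\cdot\mid\psi^*)$. Distinct values of $\psi$ give distinct laws $g(\cdot\mid\psi)$, and $\sqrt{g(y\mid\psi)}$ is continuously differentiable in $\psi$ for each $y$. Near $\psi^*$ the density $p_0$ is continuous and positive.
\item[(B2)] For some compact neighborhood $\Psi$ of $\psi^*$ there are tests of $\psi=\psi^*$ against $\psi\notin\Psi$, based on $Y_{1:J}$, whose error probabilities of both kinds tend to zero, uniformly over $\psi\notin\Psi$.
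\item[(B3)] The Fisher information $\Fisher(\psi)$ of $g$ is continuous in $\psi$ and non-singular.
\end{enumerate}
We use them only through the following classical result. It is Theorem 10.1 of \cite{vdV}, combined with Theorem 7.2, Lemma 7.6 and the discussion of tests in Section 10.2 of that book.

\begin{theorem}[Bernstein--von Mises]\label{thm:bvm}
Assume (B1)--(B3) and set
\[
\Delta_J=\frac1{\sqrt J}\sum_{j=1}^J\Fisher(\psi^*)^{-1}\nabla_\psi\log g(Y_j\mid\psi^*),\qquad
\gamma_J=N\big(\Delta_J,\Fisher(\psi^*)^{-1}\big).
\]
Then $\Delta_J$ has mean zero and covariance $\Fisher(\psi^*)^{-1}$, and the total variation distance between $\gamma_J$ and the posterior law of $\sqrt J(\psi-\psi^*)$ tends to zero in $Q$-probability.
\end{theorem}

The fourth assumption concerns the moments of $T$ under $p(\cdot\mid y,\psi)$. Write
\[
m(\psi\mid y)=E[T\mid y,\psi],\qquad
C=\E\big[\nabla_\psi m(\psi^*\mid Y_1)\big],\qquad
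V=\E\big[\Cov(T\mid Y_1,\psi^*)\big],
\]
and let $\partial_d$ denote the derivative in the $d$-th coordinate of $\psi$.
\begin{enumerate}
\item[(B4)] The conditional moments of each $T_s$ exist up to order six. For all $s,s',d,d'$, the absolute values of
\begin{gather*}
\partial_d\partial_{d'}m_s(\psi\mid Y_1),\qquad
\partial_d\{m_s(\psi\mid Y_1)\,m_{s'}(\psi\mid Y_1)\},\\
\partial_dE[T_sT_{s'}\mid Y_1,\psi],\qquad
\partial_dE[T_s^6\mid Y_1,\psi]
\end{gather*}
have expectations that are bounded over $\psi$ in a ball centered at $\psi^*$. The matrix $V$ is non-singular.
\end{enumerate}
As in \cite{AZ}, (B4) is understood to include that, for almost every $Y_1$, these functions are differentiable on the ball to the order shown. The matrix $C$ is then finite; see Appendix \ref{app:B4}.

\begin{theorem}\label{thm:main}
Let model \eqref{eq:model} with local prior \eqref{eq:expfam} satisfy (B1)--(B4). For every $M\ge1$ and $\epsilon\in(0,1)$ there is a non-random $t^\star=t^\star(\psi^*,\epsilon,M)<\infty$ such that
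\begin{equation}\label{eq:main}
Q\left(t^{(J)}_{mix}(\epsilon,M)\le t^\star\right)\to1\qquad\text{as }J\to\infty.
\end{equation}
In particular, $t^{(J)}_{mix}(\epsilon,M)=\mathcal O_P(1)$.
\end{theorem}

\begin{remark}
Theorem 4.2 of \cite{AZ} has the same conclusion. Besides (B1)--(B4), it assumes that the family \eqref{eq:expfam} is minimal, and it places two conditions on the conditional characteristic function of a finite sum of the $T(\theta_j)$. This function must be square integrable (B5), and its modulus must be bounded away from one outside each neighborhood of the origin (B6). We use none of these further hypotheses.
\end{remark}

\subsection{Two lemmas for Theorem \ref{thm:main}}

From now on $\psi_u=\psi^*+u/\sqrt J$ for $u\in\R^D$. The first lemma says that a property which is likely at each fixed $u$ holds on most of the posterior mass. It spares us any uniform law of large numbers.

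\begin{lemma}\label{lem:typical}
Assume (B1)--(B3). Let $G_J\subseteq\R^D$ be random sets such that the indicator of $\{u\in G_J\}$ is a measurable function of $(u,Y_{1:J})$, and $Q(u\in G_J)\to1$ for each fixed $u$. Given $\delta>0$, choose $R$ so that $N(0,\Fisher(\psi^*)^{-1})$ gives mass at most $\delta/2$ to $\{|u|>R\}$, and put
\[
B_J=\{\psi_u:u\in G_J,\ |u-\Delta_J|\le R\}.
\]
Then $Q\big(\pi_J(\psi\notin B_J)\le\delta\big)\to1$.
\end{lemma}

To bound the overlap on $B_J$ we use a standard identity. By \eqref{eq:expfam}, the logarithm of $p(\theta\mid y,\psi')/p(\theta\mid y,\psi)$ equals $(\eta(\psi')-\eta(\psi))\cdot T(\theta)$ plus a term free of $\theta$. Its mean under $\psi'$ minus its mean under $\psi$ is the sum of the two Kullback--Leibler divergences between these laws. Both are non-negative, so
\begin{equation}\label{eq:kl}
\KL\big(p(\cdot\mid y,\psi),p(\cdot\mid y,\psi')\big)\le
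\big(\eta(\psi')-\eta(\psi)\big)\cdot\big(m(\psi'\mid y)-m(\psi\mid y)\big).
\end{equation}
The second lemma controls the first factor on the right. In concrete models $\eta$ is smooth and the lemma is immediate. We need it only because the theorem makes no explicit assumption on $\eta$.

\begin{lemma}\label{lem:lipschitz}
Under (B4) there are a ball $U$ centered at $\psi^*$, contained in the ball of (B4), and a constant $L$ such that $|\eta(\psi')-\eta(\psi)|\le L|\psi'-\psi|$ for all $\psi,\psi'\in U$.
\end{lemma}

The second factor, summed over the groups, is handled by the ordinary law of large numbers. Proposition \ref{prop:overlap} then gives Theorem \ref{thm:main} with
\begin{equation}\label{eq:tstar}
t^\star=\lceil2e^\kappa\log(2/\epsilon)\rceil,\qquad\kappa=4LR\,(R\|C\|+1),
\end{equation}
where $\|C\|$ is the operator norm and $R$ corresponds to $\delta=\epsilon/(2M)$. The center of $B_J$ is random, but only its diameter enters the bound, which is why $t^\star$ does not depend on the data.

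\section{Examples}\label{sec:examples}

We describe two settings outside the scope of \cite[Theorem 4.2]{AZ}. Neither is needed for the proof of Theorem \ref{thm:main}.

\subsection{Mixture weights}

Let $f_0$ and $f_1$ be positive densities of two distinct laws. In \eqref{eq:expfam} take $h=\mathbf 1_{[-1,1]}$, $T(\theta)=\mathbf 1\{\theta>0\}$ and $\eta(\psi)=\psi\in\R$. Let $f(\cdot\mid\theta)=f_{T(\theta)}$, and let $p_0$ be continuous and positive. With $\sigma(x)=e^x/(1+e^x)$,
\[
g(\cdot\mid\psi)=(1-\sigma(\psi))f_0+\sigma(\psi)f_1,\qquad
m(\psi\mid y)=\sigma\big(\psi+\log\{f_1(y)/f_0(y)\}\big).
\]
The sampler is the usual data augmentation scheme for an unknown mixture weight, with labels $T(\theta_j)$.

The probability of $\{f_1>f_0\}$ under $g(\cdot\mid\psi)$ is strictly increasing in $\psi$. This gives identifiability, and Chebyshev's inequality for the empirical frequency of that set gives (B2). The score $m(\psi\mid y)-\sigma(\psi)$ is bounded, continuous in $\psi$ and not almost surely zero, which gives (B3). All conditional moments of $T$ equal $m$, which has bounded derivatives, and $V=\E[m(1-m)]>0$, so (B4) holds.

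Thus Theorem \ref{thm:main} applies. Both (B5) and (B6) fail here, since an integer-valued variable has a periodic characteristic function.

\subsection{Priors outside the exponential family}

Section 7 of \cite{AZ} raises the question of local priors with no sufficient statistic of fixed dimension. Proposition \ref{prop:overlap} and Lemma \ref{lem:typical} do not use \eqref{eq:expfam}, so only the overlap estimate has to change. Recall that $p(\cdot\mid\psi)$ is differentiable in quadratic mean at $\psi^*$ if, for some square integrable $\dot s:\R^\ell\to\R^D$,
\begin{equation}\label{eq:dqm}
\int\left(\sqrt{p(\theta\mid\psi^*+v)}-\sqrt{p(\theta\mid\psi^*)}-v\cdot\dot s(\theta)\right)^2\dd\theta=o(|v|^2)\qquad\text{as }v\to0.
\end{equation}
Kamatani \cite{Kam} uses a hypothesis of this kind in his study of ergodic averages.

\begin{proposition}\label{prop:dqm}
Let model \eqref{eq:model}, with an arbitrary local prior density, satisfy (B1)--(B3) and \eqref{eq:dqm}. Then the conclusion of Theorem \ref{thm:main} holds.
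\end{proposition}

Condition \eqref{eq:dqm} does not involve the likelihood. By \cite[Lemma 7.6]{vdV} it holds for normal, logistic and Student-$t$ random effects with unknown location and log-scale.

\section{Future work}\label{sec:future}

One can take $R^2$ of order $\log(4M/\epsilon)$, so the constant \eqref{eq:tstar} is polynomial in $M/\epsilon$. By identifying the limiting chain, Ascolani and Zanella obtain in a separate result \cite[Corollary 4.6]{AZ} a logarithmic bound in terms of its spectral gap. Our argument does not give that refinement, and a comparably short route to it would be of interest. It would also be natural to treat misspecified models, since the proof uses the data only through posterior asymptotics for $\psi$ and a law of large numbers.

\begin{appendices}

\section{Two routine consequences of (B4)}\label{app:B4}

Both facts below are also used in \cite{AZ}. We check them to make clear that nothing has been added to (B4).

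\emph{Taylor's formula.} By Tonelli's theorem, the second derivatives of $m(\cdot\mid Y_1)$ are almost surely integrable along any fixed segment in the ball. An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Rud}. So Taylor's formula with integral remainder holds almost surely on the segment.

\emph{Finiteness of $C$.} Let $F(x)=m_s(\psi^*+xe_d\mid Y_1)$ for $0\le x\le r$, where $e_d$ is a coordinate vector and $r>0$ is smaller than the radius of the ball. If $|F(0)|>1$, then $|F'(0)|\le|(F^2)'(0)|$. If $|F(0)|\le1$, then $|F(r)|\le1+F(r)^2\le2+\int_0^r|(F^2)'|$, and Taylor's formula gives
\[
r|F'(0)|\le3+\int_0^r|(F^2)'|+r\int_0^r|F''|.
\]
Both bounds have finite expectation by (B4), so $\E|F'(0)|<\infty$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}

\begin{proof}
Put $\alpha=e^{-\kappa}/2$, $\zeta=M\pi(\psi\notin B)$ and $d_t=\TV{\mu P^t-\pi}$. Let $\mu P^t-\pi=\nu_+-\nu_-$ be the Jordan decomposition, so that $\nu_+$ and $\nu_-$ both have mass $d_t$. We have $\nu_-\le\pi$ and, by invariance, $\nu_+\le\mu P^t\le M\pi$. Hence each of them gives mass at most $\zeta$ to $\{\psi\notin B\}$.

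Fix a measurable set $A$ and let $\varphi=P(\cdot,A)$. By \eqref{eq:kernel}, $\varphi(\bm\theta,\psi)$ is the integral of a fixed $[0,1]$-valued function against $\pi(\cdot\mid\psi)$. By \eqref{eq:classical} and \eqref{eq:overlap}, its values on $\{\psi\in B\}$ therefore lie in an interval $[a,b]\subseteq[0,1]$ of length $1-\alpha$. Since $0\le\varphi\le1$ everywhere,
\[
\int\varphi\,\dd\nu_+\le b\,d_t+(1-b)\zeta,\qquad\int\varphi\,\dd\nu_-\ge a\,(d_t-\zeta).
\]
The difference of the two integrals is $\mu P^{t+1}(A)-\pi(A)$. Taking the supremum over $A$ gives
\[
d_{t+1}-\zeta\le(1-\alpha)(d_t-\zeta),
\]
and \eqref{eq:bound} follows by induction from $d_0\le1$. For the last claim, note that $(1-\alpha)^t<e^{-\alpha t}\le\epsilon/2$ when $t\ge\alpha^{-1}\log(2/\epsilon)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:typical}}

\begin{proof}
The density of $\gamma_J$ is bounded by a constant $c$ that depends only on $\Fisher(\psi^*)$, and $\E\int|u|^2\gamma_J(\dd u)=2\operatorname{tr}\Fisher(\psi^*)^{-1}$. By Markov's inequality and Fubini's theorem, for every $r>0$,
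\[
\E\,\gamma_J(G_J^c)\le\frac{2\operatorname{tr}\Fisher(\psi^*)^{-1}}{r^2}+c\int_{|u|\le r}Q(u\notin G_J)\,\dd u.
\]
The integral tends to zero by bounded convergence. Since $r$ is arbitrary, $\gamma_J(G_J^c)\to0$ in probability. Theorem \ref{thm:bvm} now gives
\[
\pi_J(\psi\notin B_J)\le\gamma_J(|u-\Delta_J|>R)+\gamma_J(G_J^c)+o_P(1)\le\delta/2+o_P(1).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:lipschitz}}

\begin{proof}
Let $y$ range over the set of probability one on which the differentiability in (B4) holds. Since $V$ is non-singular, the kernels of the matrices $\Cov(T\mid y,\psi^*)$ intersect in $\{0\}$, and by counting dimensions finitely many of them already do. So we can fix $y_1,\dots,y_k$ such that $\sum_i\Cov(T\mid y_i,\psi^*)$ is positive definite. Define
\[
q_\psi=\bigotimes_{i=1}^kp(\cdot\mid y_i,\psi),\qquad
\bar m(\psi)=\sum_{i=1}^km(\psi\mid y_i),\qquad
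Z_\psi=\sum_{i=1}^kT(\theta_i)-\bar m(\psi).
\]
By (B4), $\bar m$ is continuously differentiable, and the second and sixth moments of each $T(\theta_i)$ are continuous in $\psi$. Hence there are a ball $U$ centered at $\psi^*$ and constants $\lambda,K>0$ such that $\bar m$ is Lipschitz on $U$ and, for $\psi\in U$ and $v\in\R^S$,
\[
E_{q_\psi}(v\cdot Z_\psi)^2\ge\lambda|v|^2,\qquad E_{q_\psi}|Z_\psi|^3\le K.
\]

Let $\Lambda_\psi(v)=\log E_{q_\psi}e^{v\cdot Z_\psi}\in[0,\infty]$. The inequality $e^x\ge1+x+x^2/2+x^3/6$, valid for all real $x$, gives $e^{\Lambda_\psi(v)}\ge1+\lambda|v|^2/2-K|v|^3/6$. So there are $c,r>0$ such that $\Lambda_\psi(v)\ge c|v|^2$ for $|v|\le r$ and $\psi\in U$. As $\Lambda_\psi$ is convex and vanishes at the origin,
\[
\Lambda_\psi(v)\ge c|v|\min(|v|,r)\qquad\text{for all }v\in\R^S,\ \psi\in U.
\]

Now take $\psi,\psi'\in U$ and $v=\eta(\psi')-\eta(\psi)$. Then $q_{\psi'}=q_\psi\exp\{v\cdot Z_\psi-\Lambda_\psi(v)\}$, so $\Lambda_\psi(v)=\KL(q_\psi,q_{\psi'})$. By \eqref{eq:kl} this is at most $|v|\,|\bar m(\psi')-\bar m(\psi)|$. Therefore
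\[
c\min(|v|,r)\le|\bar m(\psi')-\bar m(\psi)|.
\]
Shrink $U$ until the right side is always less than $cr$. The minimum then equals $|v|$, and the claim follows because $\bar m$ is Lipschitz.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Take $U$ and $L$ from Lemma \ref{lem:lipschitz}. When $\psi_u\in U$, set
\[
W_J(u)=\frac1{\sqrt J}\sum_{j=1}^J\big[m(\psi_u\mid Y_j)-m(\psi^*\mid Y_j)\big].
\]
Fix $u$. For large $J$ we have $\psi_u\in U$, and Taylor's formula gives
\[
W_J(u)=\frac1J\sum_{j=1}^J\nabla_\psi m(\psi^*\mid Y_j)\,u
+\frac1{J^{3/2}}\sum_{j=1}^J\sum_{d,d'}u_du_{d'}\int_0^1(1-x)\,\partial_d\partial_{d'}m(\psi_{xu}\mid Y_j)\,\dd x.
\]
The first term tends to $Cu$ by the law of large numbers. The second has expected norm $O(J^{-1/2})$ by (B4). So the sets
\[
G_J=\{u:\psi_u\in U,\ |W_J(u)-Cu|\le1\}
\]
satisfy the hypothesis of Lemma \ref{lem:typical}. Let $R$ and $B_J$ be given by that lemma with $\delta=\epsilon/(2M)$.

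If $\psi_u,\psi_{u'}\in B_J$, then $|u'-u|\le2R$. Summing \eqref{eq:kl} over the groups, we get
\begin{align*}
\KL\big(\pi_J(\cdot\mid\psi_u),\pi_J(\cdot\mid\psi_{u'})\big)
&\le\sqrt J\,|\eta(\psi_{u'})-\eta(\psi_u)|\;|W_J(u')-W_J(u)|\\
&\le2LR\,(2R\|C\|+2)=\kappa.
\end{align*}
By \eqref{eq:classical}, condition \eqref{eq:overlap} holds on $B_J$ with this $\kappa$, which depends neither on $J$ nor on the data. Proposition \ref{prop:overlap} then gives
\[
t^{(J)}_{mix}(\epsilon,M)\le\lceil2e^\kappa\log(2/\epsilon)\rceil
\]
on the event $\{\pi_J(\psi\notin B_J)\le\epsilon/(2M)\}$. By Lemma \ref{lem:typical}, the probability of this event tends to one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dqm}}

\begin{proof}
Here $\|\cdot\|$ is the norm of $L^2(\dd\theta)$. Let $w_j(\theta)=\sqrt{f(Y_j\mid\theta)/g(Y_j\mid\psi^*)}$. For every $\phi\in L^2(\dd\theta)$,
\begin{equation}\label{eq:weights}
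\E\|w_j\phi\|^2\le\iint f(y\mid\theta)\,|\phi(\theta)|^2\,\dd y\,\dd\theta=\|\phi\|^2.
\end{equation}
Put $a_j(u)=w_j\sqrt{p(\cdot\mid\psi_u)}$. Then $\|a_j(0)\|=1$, and $a_j(u)/\|a_j(u)\|=\sqrt{p(\cdot\mid Y_j,\psi_u)}$ whenever $a_j(u)\ne0$. Define $b_j=w_j\dot s$ and $r_j(u)$ by
\[
a_j(u)=a_j(0)+J^{-1/2}\,u\cdot b_j+r_j(u).
\]
By \eqref{eq:dqm} and \eqref{eq:weights}, $\E\sum_{j\le J}\|r_j(u)\|^2\to0$ for each fixed $u$. The variables $\|b_j\|^2$ are iid with a finite mean $\beta$, so their average tends to $\beta$ and $J^{-1}\max_{j\le J}\|b_j\|^2\to0$ in probability. Hence Lemma \ref{lem:typical} applies to the set $G_J$ of all $u$ for which
\[
\sum_{j\le J}\|r_j(u)\|^2\le1,\qquad
\max_{j\le J}\|a_j(u)-a_j(0)\|\le\frac16,\qquad
\frac1J\sum_{j\le J}\|b_j\|^2\le\beta+1.
\]
Take $R$ and $B_J$ from that lemma with $\delta=\epsilon/(2M)$.

Let $\psi_u,\psi_{u'}\in B_J$. Both $\|a_j(u)\|$ and $\|a_j(u')\|$ are at least $5/6$, so
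\[
H_j:=\left\|\frac{a_j(u)}{\|a_j(u)\|}-\frac{a_j(u')}{\|a_j(u')\|}\right\|
\le\frac{2\|a_j(u)-a_j(u')\|}{\|a_j(u)\|}\le3\|a_j(u)-a_j(u')\|\le1.
\]
By Minkowski's inequality, $\sum_jH_j^2\le9(2R\sqrt{\beta+1}+2)^2$. The affinity is multiplicative over product densities, and $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Therefore
\[
\rho\big(\pi_J(\cdot\mid\psi_u),\pi_J(\cdot\mid\psi_{u'})\big)^2
=\prod_{j=1}^J\left(1-\tfrac12H_j^2\right)^2
\ge\exp\left\{-72\big(R\sqrt{\beta+1}+1\big)^2\right\}.
\]
This is \eqref{eq:overlap} on $B_J$ with a non-random constant. Proposition \ref{prop:overlap} and Lemma \ref{lem:typical} now give \eqref{eq:main}.
\end{proof}

\end{appendices}
\end{document}
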